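# Improving on the Empirical Distribution Function When the Smoothness Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel distribution estimator improves on the empirical distribution function when its bandwidth suits the smoothness of the density. We determine, up to constant factors and for large $n$, which pointwise improvements can be guaranteed when that smoothness is unknown. The mean squared error may exceed that of the empirical distribution function by at most $B/n^2$, $B\ge1$, under every distribution on $[0,1]$. For densities bounded above and locally bounded below, and bandwidths at least $Bn^{\eta-1}$ with $\eta>0$ fixed, a square-summability condition over bandwidths is necessary and sufficient. One reweighted empirical distribution function attains the improvements simultaneously at all points where the bandwidth fits inside the support. Now let $B\le n^\gamma$ with $\gamma<2s_1/(2s_1+1)$. At interior points, the mean squared error can be reduced by order $\sqrt B\,n^{-2+s/(2s+1)}(\log n)^{-1/(2s+1)}$ for all Hölder exponents $s\in[s_1,s_2]$ at once. This cannot be improved by an unbounded factor on any fixed interval of exponents.

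*Keywords:* adaptation, boundary region, deficiency, distribution function estimation, mean squared error.

## 1. Introduction

An insurer who prices a policy with a deductible or a limit $x$ needs the probability $1-F(x)$ that a claim exceeds $x$. The error at that particular amount matters more than an average error over all amounts. The estimates at different amounts must also fit together into a distribution, and the insurer seldom knows how smooth the claim density is.

Let $X_1,\dots,X_n$ be independent with cumulative distribution function (CDF) $F$ on $[0,1]$, and let $F_n$ be the empirical CDF. The usual competitor of $F_n$ is

$$\tilde F_h(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).\tag{1}$$

If $K$ is the uniform CDF on $[-1,1]$ and the density $f$ is continuously differentiable, the mean squared error (MSE) at an interior point is (Azzalini 1981)

$$MSE(\tilde F_h(x))\cong\frac{F(x)(1-F(x))}n-\frac{hf(x)}{3n}+\frac{h^4f'(x)^2}{36}.\tag{2}$$

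Zhang, Li, and Zhang (2020) modified (1) near the endpoints so that it remains a CDF and has bias $O(h^2)$ throughout. They record the optimal local bandwidth, but on grounds of stability estimate only a global one.

We measure an estimator $T$ by its *gain*

$$\Delta_x(T,F)=nF(x)(1-F(x))-n^2E_F\{T(x)-F(x)\}^2,\tag{3}$$

which is $n^2$ times its reduction in MSE relative to $F_n$. We also write $\Delta_x(T,f)$. By (2), a suitable bandwidth gives a gain of order $n^{2/3}$. For a density of smoothness $s$, a suitable higher order kernel gives order $n^{2s/(2s+1)}$; see Reiss (1981), Falk (1983), and Berg and Politis (2009). This paper asks how much of these gains a single estimator can secure.

## 2. The adaptation problem of distribution estimators

A bandwidth that is too large makes (1) much worse than $F_n$. We therefore impose a budget $B\ge1$:

$$\Delta_x(T,F)\ge-B\quad\text{for every distribution }F\text{ on }[0,1].\tag{4}$$

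A zero budget would allow no gain. Indeed, fixing the conditional distributions on the two sides of $x$ leaves a binomial problem, in which $F_n(x)$ is admissible.

Fix an integer $\ell\ge0$ and numbers $L>1$ and $0<\eta<1$. Throughout, $n$ is sufficiently large. The threshold for $n$ and the positive constants $c,C$ depend only on fixed parameters, and never on $B$, $x$ or $F$. Put

$$d_x=\min(x,1-x),\qquad R(h)=(nh\log n)^{1/2},\qquad\mathcal H=\{h=2^{-m}:m\ge1,\ nh\ge Bn^\eta\},$$

and assume that $\mathcal H$ is not empty.

For $h\le d_x$ and $0\le\delta\le1$, let $\mathcal C(x,h,\delta)$ be the set of densities $f\le L$ on $[0,1]$ such that

$$f\ge1/L\quad\text{and}\quad|f-\Pi|\le\delta/R(h)\quad\text{on }[x-h,x+h]\tag{5}$$

for some polynomial $\Pi$ of degree at most $\ell$. Given numbers $\delta_h\in[0,1]$, consider the requirement

$$\Delta_x(T,f)\ge c\sqrt B\,\delta_hR(h)\quad\text{for all }h\in\mathcal H\text{ with }h\le d_x\text{ and all }f\in\mathcal C(x,h,\delta_h).\tag{6}$$

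Section 3 shows that requirements of this form also settle the problem for Hölder classes.

Tenreiro (2013) and Zhang *et al.* (2020) analyse boundary kernels at a given smoothness. Golubev and Levit (1996) and Efromovich (2001) study second order efficiency over classes of smooth distributions. Giné and Nickl (2010) adapt to the smoothness of the density, with a first order guarantee for the CDF. Constraints like (4) go back to Hodges and Lehmann (1952). They were studied for a normal mean by Bickel (1983) and by Armstrong, Kline, and Sun (2024). For a function at a point, Lepski (1990) and Brown and Low (1996) found a logarithmic price of adaptation in the leading term of the risk. To our knowledge, the pointwise gains (3) that can be attained together over a range of smoothness have not been determined.

Our aim is to prove that (4) and (6) are compatible exactly when $\sum\delta_h^2$ is bounded. Averaging one estimator per bandwidth and appealing to convexity would require $\sum\delta_h$ to be bounded, so the estimator must combine the bandwidths in another way.

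Two ingredients of the construction are borrowed. Bounded corrections of an unbiased estimator appear in Efron and Morris (1971). Lepski, Nemirovski, and Spokoiny (1999) gained a logarithm in resolution by estimating a band-limited function of a mean without bias.

### 2.1. The reweighted distribution estimator

Suppose that $\sum_{h\in\mathcal H}\delta_h^2\le1$. Let $h_0=\min\mathcal H$, $h_j=2^jh_0$ and $R_j=\varepsilon R(h_j)$, where $\varepsilon$ is a small constant chosen in the Appendix. We first define a correction $D_t$ at each multiple $t$ of $h_0/8$ in $[0,1]$.

Let $J=J(t)$ be the largest $j$ such that $h_j\in\mathcal H$ and $h_j\le d_t+h_0/8$. If there is no such $j$, put $D_t=0$. In particular, $D_0=D_1=0$.

**One-sided averages.** Let $w$ be a bounded function that vanishes outside $(1/4,1/2]$, with $\int w=1$ and $\int y^iw(y)\,dy=0$ for $1\le i\le\ell$. For $0\le j\le J$, set

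$$g_j^\pm(y)=\frac{R_j}{h_j}\,w\Big(\pm\frac{y-t}{h_j}\Big),\qquad z_j^\pm=\int g_j^\pm\,dF.$$

Write $g$ and $z$ for the corresponding vectors of length $2J+2$. The disjoint intervals $t\pm(h_j/4,h_j/2]$ are called *cells*. Define

$$m_j=z_j^--z_j^+,\qquad q_i=\sum_\pm(z_i^\pm-\sqrt2\,z_{i-1}^\pm)^2,\qquad u_j=\sum_{i=1}^jq_i.$$

Thus $m_j$ measures an apparent jump of the density at $t$, while $q_i$ measures the disagreement between neighbouring bandwidths.

**Weights of the bandwidths.** Put $\delta_l=1$ for $l\ge J-1$, and $\delta_l=\max\{\delta_{h_l},(\log n)^{-1/2}\}$ otherwise. Then $\sum_{l=0}^J\delta_l^2\le5$. Let $l^*$ be the largest $j\in[l,J]$ with $\delta_lR_j\le R_l$, and set

$$v_j=\sum_{l:\,l^*=j}\delta_l^2,\qquad c_{ij}=\sum_{l:\,l<i\le j+1\le l^*}\delta_l\frac{R_j}{R_i}.$$

The $R_j$ grow geometrically, so

$$\sum_jv_j\le5,\qquad v_J\ge1,\qquad\sum_jc_{ij}\le C\sum_{l<i}\frac{\delta_lR_{l^*}}{R_i}\le C\sum_{l<i}\frac{R_l}{R_i}\le C.\tag{7}$$

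Fix an integer $k\ge\max(2,1/\eta)$, and define

$$p(y)=\frac{\cosh1-\cos y}{1+y^2},\qquad\Phi(y)=\int_0^yp,\qquad\tau_i=p(0)-p(\sqrt{q_i}),$$

$$\lambda_j=p(\sqrt{u_j})^k\Big(v_j+\sum_ic_{ij}\tau_i\Big),\qquad\Xi(z)=C_0\Phi(m_0)+\sum_{j=0}^J\lambda_j\{\Phi(m_j)-\Phi(m_0)\}.\tag{8}$$

Here $C_0$ is a constant with $C_0\ge1+\sum_j\lambda_j$ for all real $z$; Lemma 1 shows that one exists. Since $p$ is even and entire, $\Xi$ is entire.

The terms $c_{ij}\tau_i$ supply extra weight only where neighbouring bandwidths disagree. The same disagreement increases $u_j$ and suppresses the larger bandwidths, which keeps the total weight bounded.

**Estimation of $\Xi$.** Let $n_1=\lfloor n/2\rfloor$ and $\nu=n/4$, and let $M$ be an independent Poisson variable with mean $\nu$. If $M\le n_1$, let $Y_t$ be

$$\hat\Xi=\Big[\prod_{i=1}^M\big(1+\nu^{-1}g(X_i)\cdot\nabla\big)\Xi\Big](0),\tag{9}$$

clipped to $[-n^{\eta/2},n^{\eta/2}]$. Otherwise put $Y_t=0$.

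**Protection against atoms and gaps.** Call the mass of an interval divided by its length its *average density*. Let $U_t$ be the largest average density among the cells and the two intervals $(t-h_0/8,t]$ and $(t,t+h_0/8]$. Let $\kappa_t$ be the smallest of $z_0^-/R_0$, $z_0^+/R_0$ and the average densities of those two intervals. Compute the empirical versions $\hat U_t,\hat\kappa_t$ from the second half $X_{n_1+1},\dots,X_n$. With $[y]_0^1=\min\{1,\max(0,y)\}$, put

$$\Gamma_t=[3-\hat U_t/L]_0^1\,[4L\hat\kappa_t-1]_0^1,\qquad D_t=-\beta\,\Gamma_tY_t,$$

where $\beta$ is a sufficiently small constant multiple of $\sqrt B$.

Finally, suppose that a grid interval $(t',t'']$ contains $N\ge1$ observations of the second half. Give each of them the weight $W_i=1+(D_{t''}-D_{t'})/N$, and give all remaining observations the weight $1$. The estimator is

$$\hat F(x)=\frac1n\sum_{i=1}^nW_i\,I[X_i\le x].\tag{10}$$

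**Proposition.** *The function $\hat F$ is a CDF on $[0,1]$, and $\max_i|W_i-1|\le Cn^{-\eta/2}$.*

*Proof.* If $D_{t'}$ or $D_{t''}$ is nonzero, the definition of $\Gamma_t$ gives $N\ge nh_0/(64L)\ge cBn^\eta$. Also $|D_t|\le\sqrt B\,n^{\eta/2}$. This proves the bound, so the weights are positive. The changes in weight telescope to $D_1-D_0=0$. $\square$

Averaging (10) over $M$ removes the randomization and, by Jensen's inequality, does not decrease any gain.

**Theorem 1.** *If $\sum_{h\in\mathcal H}\delta_h^2\le1$, the estimator (10) has the following properties.*

*i). It satisfies (4) at every $x\in[0,1]$.*

*ii). It satisfies (6) at every $x\in[0,1]$.*

*iii). If $h$ is the largest element of $\mathcal H$ not exceeding $d_x$, then $\Delta_x(\hat F,f)\ge c\sqrt B\,R(d_x)$ for all $f\in\mathcal C(x,h,1)$.*

The converse holds at each single point and applies to all estimators, monotone or not.

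**Theorem 2.** *Let $nd_x\ge Bn^\eta$. Suppose that $\Delta_x(T,f)\ge-B$ for all densities with $1/L\le f\le L$.*

*i). If $T$ satisfies (6) at $x$, with numbers $\delta_h\in[0,1]$ and a constant $c_*>0$ in place of $c$, then $\sum_{h\in\mathcal H,\,h\le d_x}\delta_h^2\le C(c_*)$.*

*ii). The gain of $T$ at the uniform density is at most $C\sqrt B\,R(d_x)$.*

Both proofs are given in the Appendix. Theorem 1 iii) and Theorem 2 ii) settle the boundary region, where the distance to the endpoint limits the bandwidth. There the optimal gain has order $(Bnd_x\log n)^{1/2}$, and $\hat F$ attains it for every permitted choice of the $\delta_h$.

## 3. Results for Hölder densities

For $s>0$ and $r=\lceil s\rceil-1$, let $\Sigma(s)$ consist of the densities on $[0,1]$ with

$$1/L\le f\le L,\qquad|f^{(r)}(y)-f^{(r)}(y')|\le L|y-y'|^{s-r}.$$

Fix $0<s_1<s_2$ and $0\le\gamma<2s_1/(2s_1+1)$, and assume that $1\le B\le n^\gamma$. Take $\ell=\lceil s_2\rceil-1$ and $0<\eta<2s_1/(2s_1+1)-\gamma$. Call $x$ *interior* if $d_x\ge n^{-1/(2s_2+1)}$.

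### 3.1. The attainable gains

A change of $1/\log n$ in $s$ changes the rates below only by a constant factor. We therefore use the grid $\mathcal S=\{s_1+m/\log n:m=0,1,\dots\}\cap[s_1,s_2]$. For $G:\mathcal S\to[0,\infty)$, define

$$\rho(s)=\sqrt B\,n^{s/(2s+1)}(\log n)^{-1/(2s+1)},\qquad\mathcal I(G)=\frac1{\log n}\sum_{s\in\mathcal S}\Big\{\frac{G(s)}{\rho(s)}\Big\}^{(2s+1)/(s+1)}.\tag{11}$$

**Theorem 3.** *Under the assumptions of this section, the following hold.*

*i). If $\mathcal I(G)\le1$, there is an estimator (10) that satisfies (4) at every $x$ and*

$$\Delta_x(\hat F,f)\ge c\max\{G(s),\rho(s)\}$$

*for all interior $x$, all $s\in\mathcal S$ and all $f\in\Sigma(s')$ with $s\le s'\le s_2$.*

*ii). Conversely, let $x$ be interior. If $T$ satisfies (4) at $x$ and $\Delta_x(T,f)\ge G(s)$ for all $s\in\mathcal S$ and $f\in\Sigma(s)$, then $\mathcal I(G)\le C$.*

*iii). If $B\ge n^{2s_0/(2s_0+1)}$ for a fixed $s_0>0$, then ii) remains true when (4) is assumed only on $\Sigma(s_0)$.*

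Thus the condition $\mathcal I(G)\le1$ describes all attainable gains, up to constant factors. The order $\rho(s)$ is attained for all $s\in[s_1,s_2]$ together. It cannot be multiplied by an unbounded factor on any fixed subinterval. One may instead favour $m$ points of $\mathcal S$, and multiply $\rho(s)$ at each of them by $(m^{-1}\log n)^{(s+1)/(2s+1)}$.

By Taylor's theorem and Theorem 1 iii), the same estimators attain the optimal boundary gain on $\Sigma(s)$, $s\le s_2$, whenever $2Bn^{\eta-1}\le d_x\le(L^2n\log n)^{-1/(2s+1)}$.

### 3.2. Limits of data-dependent bandwidths

The next result applies in particular to every rule that selects a bandwidth or a kernel order from the data.

**Corollary.** *Let $1<s_1<s_2$ and $\rho_1(s)=n^{1/3+s/(2s+1)}(\log n)^{-1/(2s+1)}$. There is an estimator, itself a CDF, whose gain at every interior point is at least $cn^{2/3}$ on $\Sigma(1)$ and at least $c\rho_1(s)$ on $\Sigma(s)$ for all $s\in[s_1,s_2]$.*

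*Conversely, suppose that at an interior point an estimator is no worse than $F_n$ on $\Sigma(1)$ and gains at least $A\rho_1(s)$ on $\Sigma(s)$ for all $s\in[s_1,s_2]$. Then $A\le C$.*

*Proof.* The converse is Theorem 3 iii) with $s_0=1$ and $B=n^{2/3}$.

For the first assertion, take the estimator of Zhang *et al.* (2020) with the uniform kernel and $h=n^{-1/3}/L$. It is a CDF by their Theorem 1, and it equals (1) at interior points. On $\Sigma(1)$ its bias $b$ satisfies $|b|\le Lh^2/6$. Since $\int K(1-K)=1/3$, its gain is at least

$$\frac{nh}{3L}-n|b|-n^2b^2\ge\Big(\frac{11}{36}-o(1)\Big)\frac{n^{2/3}}{L^2}.$$

Densities in $\Sigma(s)$, $s\in[s_1,s_2]$, are uniformly Lipschitz, so its gain there is at least $-Cn^{2/3}$. Average this estimator with that of Theorem 3 i) for $B=n^{2/3}/(4L^2)$. The result follows because (3) is concave in $T$ and $n^{2/3}=o(\rho_1(s))$. $\square$

Hence a selection rule that is no worse than $F_n$ on Lipschitz densities falls short of the tuned gains $n^{2s/(2s+1)}$ by a power of $n$.

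## 4. Conclusion and discussion

We have characterized the pointwise gains over the empirical CDF that are compatible with a given worst-case loss when the smoothness is unknown. Requiring one non-decreasing estimator that serves all points costs only a constant factor.

The results concern orders of magnitude. The constants have not been optimized, and no claim is made about moderate sample sizes. For points within $Bn^{\eta-1}$ of an endpoint, and for densities that vanish at the point of interest, only the protection (4) is asserted.

## Appendix

For a given $x$, write $\theta=F(x)$, $\psi(y)=I[y\le x]-\theta$ and $S=\sum_{i=1}^n\psi(X_i)$. If $T(x)=F_n(x)+D/n$, then

$$\Delta_x(T,F)=-2E(DS)-ED^2.\tag{A1}$$

In Lemmas 1 and 2, $t$ is a grid point for which $J$ is defined, and $|x-t|\le h_0/8$. Each cell therefore lies on the same side of $x$ as of $t$. It follows that differentiation in the direction $\int g\psi\,dF$ is the operator

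$$\partial=\sum_j\Big\{(1-\theta)z_j^-\frac{\partial}{\partial z_j^-}-\theta z_j^+\frac{\partial}{\partial z_j^+}\Big\}.$$

Call $F$ *regular at $t$* if $U_t\le4L$ and $\kappa_t\ge1/(8L)$. For a sufficiently small constant $c_0$, put

$$\Lambda_t=\sum_{j:\,u_j\le c_0R_0^2}\frac{\lambda_jR_j}{1+m_j^2}.$$

**Lemma 1.** *The following hold, with constants in a) and b) that do not depend on $\varepsilon$.*

*a). For real $z$, we have $\lambda_j\ge0$, $\sum_j(\lambda_j+|\partial\lambda_j|)\le C$ and $|\Xi(z)|\le C$.*

*b). For real $z$ and complex $\zeta$, we have $|\Xi(z+\zeta)-\Xi(z)|\le C(\log n)^2e^{C|\zeta|}/(1+|m_0|)$.*

*c). If $F$ is regular at $t$, then $\partial\Xi(z)\ge cR_0/(1+m_0^2)+c\Lambda_t-C$.*

*d). If $h_l\le d_x$ and $f\in\mathcal C(x,h_l,\delta_l)$, then $U_t\le L$, $\kappa_t\ge3/(4L)$ and $\Lambda_t\ge c\delta_lR_l$.*

*Proof.* For complex $y$, $|p(y)|\le Ce^{|\operatorname{Im}y|}/(1+|y|^2)$. For real $y$,

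$$p(y)\asymp\frac1{1+y^2},\qquad|p'(y)|\le\frac{C\min(|y|,1)}{1+y^2},\qquad p(0)-p(y)\asymp\min(y^2,1).\tag{A2}$$

The last relation follows from $0\le1-\cos y\le y^2/2$ and $p(0)>1/2$.

Put $e_i=\sqrt{q_i}/R_i$. Since $R_i=\sqrt2R_{i-1}$, telescoping gives, for $l\le j$,

$$\Big|\frac{z_j^\pm}{R_j}-\frac{z_l^\pm}{R_l}\Big|\le\sum_{l<i\le j}e_i\le\frac{C\sqrt{u_j}}{R_l}.\tag{A3}$$

a). We have $|\partial q_i|\le2q_i$ and $|\partial u_j|\le2u_j$. By (A2) and $k\ge2$, $\lambda_j$ is non-negative and

$$\lambda_j+|\partial\lambda_j|\le C(1+u_j)^{-3/2}\Big\{v_j+\sum_ic_{ij}\min(q_i,1)\Big\}.$$

If $c_{ij}\ne0$, then $u_j\ge u_{i-1}$. By (7), the sum over $j$ is therefore at most

$$C+C\sum_i\frac{\min(q_i,1)}{(1+u_{i-1})^{3/2}}\le C+C\int_0^\infty\frac{du}{(1+u)^{3/2}}.$$

Finally, $\Phi$ is bounded on the real line.

b). Let $y$ be a real vector, $\omega$ a complex vector and $u=\sum_i(y_i+\omega_i)^2$. Then

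$$(\operatorname{Im}\sqrt u)^2=\tfrac12(|u|-\operatorname{Re}u)\le|\omega|^2,\qquad|y|^2\le2|u|+4|\omega|^2.$$

Hence $|p(\sqrt u)|\le Ce^{2|\omega|}/(1+|y|^2)$ in every dimension. The linear maps of $z$ inside $m_j,q_i,u_j$ have bounded norm, and $\sum_ic_{ij}\le C\log n$. Consequently,

$$|\lambda_j(z+\zeta)|\le\frac{C(\log n)e^{C|\zeta|}}{(1+u_j)^k},\qquad|\Phi(m_j(z+\zeta))-\Phi(m_j)|\le\frac{Ce^{C|\zeta|}}{1+m_j^2},\tag{A4}$$

where quantities without an argument are evaluated at $z$. The second bound handles the term $C_0\Phi(m_0)$ in (8).

We claim that each remaining term of (8), evaluated at $z+\zeta$, has modulus at most $C(\log n)e^{C|\zeta|}/(1+|m_0|)$. If $|m_0|\le C'(1+\sqrt{u_j})$, this follows from (A4). Otherwise, for $C'$ large, (A3) shows that $m_j$ has the sign of $m_0$ and that $|m_j|\ge|m_0|/2$. Then $|\Phi(m_j)-\Phi(m_0)|\le C/|m_0|$, and (A4) again gives the claim. Apply the claim at $\zeta$ and at $0$, and sum over $j$.

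c). By a),

$$\partial\Xi\ge\Big(C_0-\sum_j\lambda_j\Big)p(m_0)\,\partial m_0+\sum_j\lambda_jp(m_j)\,\partial m_j-C,\qquad\partial m_j=(1-\theta)z_j^-+\theta z_j^+.$$

If $u_j\le c_0R_0^2$, which includes $j=0$, regularity and (A3) give $\partial m_j\ge R_j/(16L)$. For all other $j$, we have $\lambda_j\le C(\log n)R_0^{-2k}\le C(\log n)/n$ and $|\partial m_j|\le CR_j\le C(n\log n)^{1/2}$. Their total contribution tends to zero. Now use (A2).

d). The definition of $J$ gives $l\le J$. The cells of levels $i\le l$ lie in $[x-h_l,x+h_l]$. By (5) and the moment conditions on $w$,

$$|z_i^\pm/R_i-\Pi(t)|\le C\delta_l/R_l\qquad(i\le l).$$

Together with the bounds on $f$, this gives the assertions on $U_t$ and $\kappa_t$. It also gives $u_l\le C$ and $|m_l|\le C\delta_l$.

Let $j$ be the largest index in $[l,l^*]$ such that $R_j\sum_{l<i\le j}e_i\le1$. Then $u_j\le u_l+1\le C$, and (A3) gives $|m_j|\le C\delta_lR_j/R_l+2\le C$. Thus

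$$\Lambda_t\ge cR_j\Big\{v_j+\sum_ic_{ij}\min(q_i,1)\Big\}.$$

If $j=l^*=J$, then $R_jv_j\ge R_l$. If $j=l^*<J$, then $R_jv_j\ge\delta_l^2R_{l^*}\ge\delta_lR_l/\sqrt2$.

In the remaining case $j<l^*$, put $\bar e_i=\min(e_i,1/R_i)$. Maximality of $j$ gives $\sum_{l<i\le j+1}\bar e_i\ge1/R_{j+1}$, because any truncated term is itself at least $1/R_{j+1}$. For these $i$ we have $c_{ij}\ge\delta_lR_j/R_i$. The Cauchy–Schwarz inequality yields

$$\Lambda_t\ge c\delta_lR_j^2\sum_{l<i\le j+1}R_i\bar e_i^{\,2}\ge c\delta_l\frac{R_j^2R_{j+1}^{-2}}{\sum_{i>l}R_i^{-1}}\ge c\delta_lR_l.\qquad\square$$

**Lemma 2.** *Let $\varepsilon$ be sufficiently small, let $F$ be regular at $t$, and put $S_1=\sum_{i\le n_1}\psi(X_i)$. Then*

$$|EY_t|\le C,\qquad|E(Y_tS_1)-\partial\Xi(z)|\le1,\qquad EY_t^2\le C+\frac{n^{\eta/4}}{1+m_0^2}.$$

*Proof.* For this proof, extend the first half of the sample to an infinite independent sequence, so that (9) is defined for every $M$. Put $S'=\sum_{i\le M}\psi(X_i)$ and $\sigma^2=\varepsilon\log n$. For a complex vector $\xi$, let

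$$a(y)=\frac{\xi\cdot g(y)}\nu,\qquad Z(\xi)=e^{-\xi\cdot z}\prod_{i\le M}\{1+a(X_i)\}.$$

The cells are disjoint and $U_t\le4L$, so $\nu\int|a|^2dF\le C\varepsilon\sigma^2|\xi|^2$. The identity $E\prod_{i\le M}\{1+\phi(X_i)\}=\exp(\nu\int\phi\,dF)$ gives

$$EZ(\xi)=1,\qquad E\{Z(\xi)S'\}=\xi\cdot\int g\psi\,dF,\qquad\|Z(\xi)\|_2\le e^{C\varepsilon\sigma^2|\xi|^2}.\tag{A5}$$

Let $\Omega$ be the event that, for every $j$, each cell of level $j$ contains at most $Lnh_j$ of $X_1,\dots,X_M$. These counts are Poisson with means at most $Lnh_j/4$, so $P(\Omega^c)\le e^{-cn^\eta}$. On $\Omega$ we have $\sum_{i\le M}|a(X_i)|^2\le C\varepsilon\sigma^2|\xi|^2$.

Put $Q=24/\eta$ and $b=Q\operatorname{Re}a$. The inequality $e^{b-b^2/2}\le1+b+b^2/2$, valid for all real $b$, implies that $|1+a|^Q\le(1+b+b^2/2)e^{Q^2|a|^2}$. The same Poisson identity now gives

$$\|I_\Omega Z(\xi)\|_Q\le e^{C\varepsilon\sigma^2|\xi|^2}.\tag{A6}$$

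Let $\zeta$ have density proportional to $e^{-|\zeta|^2}$ on $\mathbb C^{2J+2}$. Every entire function $H$ of exponential type satisfies $H(y)=E_\zeta\{H(\zeta)e^{y\cdot\bar\zeta}\}$ (Bargmann 1961). By Lemma 1 b), this applies to $H(y)=\Xi(z+\sigma y)-\Xi(z)$. Applying the operator in (9) under the integral, we obtain

$$\hat\Xi-\Xi(z)=E_\zeta\big[\{\Xi(z+\sigma\zeta)-\Xi(z)\}\,Z(\bar\zeta/\sigma)\big].\tag{A7}$$

Since $C\sigma|\zeta|\le\sqrt\varepsilon\,|\zeta|^2+C^2\sqrt\varepsilon\log n$ and $J\le\log_2n$,

$$E_\zeta\,e^{C\sigma|\zeta|+C\varepsilon|\zeta|^2}\le n^{C^2\sqrt\varepsilon}(1-\sqrt\varepsilon-C\varepsilon)^{-2J-2}\le n^{\eta/16}$$

for small $\varepsilon$. Fix such an $\varepsilon$. Minkowski's inequality, Lemma 1 b) and (A5)–(A7) give

$$\|\hat\Xi-\Xi(z)\|_2\le\frac{n^{\eta/8}}{1+|m_0|},\qquad\|I_\Omega\{\hat\Xi-\Xi(z)\}\|_Q\le n^{\eta/8}.$$

By Fubini's theorem and (A5), $E\hat\Xi=\Xi(z)$ and $E(\hat\Xi S')=\partial\Xi(z)$. The bound on $EY_t^2$ follows because $|Y_t|\le|\hat\Xi|$.

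Markov's inequality and $P(M>n_1)\le e^{-cn}$ give $P(Y_t\ne\hat\Xi)\le n^{-8}$. By Hölder's inequality,

$$E\{|Y_t-\hat\Xi|(1+|S'|)\}\le\|\hat\Xi\|_2\,\|1+M\|_4\,n^{-2}\le1.$$

Finally, conditioning on $M$ shows that $E(Y_tS_1)=E(Y_tS')$. This proves the other two bounds. $\square$

**Proof of Theorem 1.** At $x=0$ the estimator equals $F_n(0)$. Otherwise, let $x$ lie in the grid interval $(t',t'']$. Let $\alpha$ be the fraction of the second-half observations in this interval that do not exceed $x$, with $\alpha=0$ if there are none. Put $A_{t'}=(1-\alpha)\Gamma_{t'}$ and $A_{t''}=\alpha\Gamma_{t''}$. Then

$$n\{\hat F(x)-F_n(x)\}=-\beta\sum_{t\in\{t',t''\}}A_tY_t,$$

where a grid point without a value of $J$ is omitted. Write $S_2=S-S_1$. By (A1), convexity and the independence of the two halves,

$$\Delta_x(\hat F,F)\ge\sum_t\big[2\beta\{EA_t\,E(Y_tS_1)+E(A_tS_2)\,EY_t\}-\beta^2EA_t\,EY_t^2\big].\tag{A8}$$

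If $F$ is not regular at $t$, then $P(\Gamma_t\ne0)\le e^{-cn^\eta}$. This follows from Chernoff's bound when $U_t>4L$, and from Bernstein's inequality otherwise. Since $|Y_t|\le n^{\eta/2}$ and $|S|\le n$, the corresponding term of (A8) is at least $-\beta$.

Now let $F$ be regular at $t$. We show that $|E(A_tS_2)|\le C$. Let $A_t^{(i)}$ be $A_t$ computed without $X_i$, keeping the divisor $n-n_1$ in the empirical masses. Since $A_t^{(i)}$ is independent of $X_i$,

$$|E(A_tS_2)|\le E\sum_{i>n_1}|A_t-A_t^{(i)}|.$$

The sum vanishes unless $\hat U_t\le4L$. In that case it is bounded by a constant, for three reasons.

- A deletion changes $\hat U_t$ only if the point lies in a unique maximizing interval. If that interval has length $h$, it holds at most $Cnh$ points, and each changes $\hat U_t$ by at most $C/(nh)$.
- At most $Cnh_0$ points affect $\hat\kappa_t$, each by at most $C/(nh_0)$.
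- Only the $N$ points in $(t',t'']$ affect $\alpha$, each by at most $2/N$.

Also $\beta n^{\eta/4}=o(R_0)$. Lemma 1 c) and Lemma 2 therefore bound the term of (A8) below by

$$c\beta\,\Lambda_t\,EA_t-C(\beta+\beta^2).$$

Since $B\ge1$, taking $\beta/\sqrt B$ small proves i).

If $h_l\le d_x$ and $f\in\mathcal C(x,h_l,\delta_{h_l})$, Lemma 1 d) applies at both $t'$ and $t''$. By Bernstein's inequality, $\Gamma_{t'}=\Gamma_{t''}=1$ with probability at least $1/2$, so $EA_{t'}+EA_{t''}\ge1/2$. At both points, $\delta_l\ge\delta_{h_l}$ and $\delta_lR_l\ge\varepsilon\sqrt B\,n^{\eta/2}$. The term $C(\beta+\beta^2)$ is thus negligible, and ii) follows.

In iii), write $h=h_l$. At both grid points $h_J\le d_x+h_0/4<4h_l$, so $l\ge J-1$ and $\delta_l=1$. The same argument applies, and $h>d_x/2$. $\square$

The converse results rest on one inequality. Let $H$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put $H_h(y)=H((y-x)/h)$, and let $f_a^h$ be the density on $[0,1]$ proportional to $\exp(aH_h)$.

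**Lemma 3.** *Let $x$ and $T$ satisfy the assumptions of Theorem 2. There is a function $V_0\ge0$ with $\int_0^\infty V_0\le C\sqrt B$ such that, whenever $Bn^{\eta-1}\le h\le d_x$ and $0<A\le1/(2R(h))$,*

$$A\inf_{0\le a\le A}\Delta_x(T,f_a^h)\le4\int_{A/2}^AV_0(a)\,da+C\sqrt B\,A^2R(h)^2.\tag{A9}$$

*For $h=d_x$, (A9) also holds with $f_a^h$ replaced by the uniform density. If $B\ge n^{2s_0/(2s_0+1)}$, it suffices to assume $\Delta_x(T,f)\ge-B$ on $\Sigma(s_0)$.*

*Proof.* By reflection, assume that $x\le1/2$. Clipping $T$ to $[0,1]$ does not decrease its gain, so assume that $D=n\{T(x)-F_n(x)\}$ satisfies $|D|\le n$.

Let $\phi_0=H_{B/n}$ and $\phi_1=H_h-\phi_0$. For the assertion about the uniform density, take $\phi_1=-\phi_0$ instead. In both cases $|\phi_1|\le1$, and its support in $[0,1]$ has length at most $2h$. Consider

$$f_{a,b}\propto\exp(a\phi_0+b\phi_1),\qquad|a|,|b|\le a_0=c_1/\sqrt B.$$

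The density $f_{a,a}$ is the one in (A9). For small $c_1$, all $f_{a,b}$ lie between $1/L$ and $L$. Their Hölder seminorms of order $s_0$ are at most $Ca_0(n/B)^{s_0}$, so they belong to $\Sigma(s_0)$ when $B\ge n^{2s_0/(2s_0+1)}$. Hence $\Delta_x(T,f_{a,b})\ge-B$ throughout.

*Step 1: an integrated bound.* This step follows the information inequality method of Hodges and Lehmann (1951). Let $\mu(a,b)=E_{a,b}D$, and let $\mu'$ be its derivative in $a$. Then $\mu'=\operatorname{Cov}(D,\sum_i\phi_0(X_i))$. The function $\phi_0$ differs from $I[\,\cdot\le x]$ only on an interval of length $2B/n$, so $|E(DS)-\mu'|\le(CB\,ED^2)^{1/2}$. By (A1), for a large constant $C_1$,

$$V(a,b):=-2\mu'(a,b)+C_1B\ \ge\ \Delta_x(T,f_{a,b})+B+\tfrac12ED^2\ \ge\ \tfrac12\mu(a,b)^2.\tag{A10}$$

Put $\chi(a)=\cos^2(\pi a/(2a_0))$ and $P_b=\int_{-a_0}^{a_0}\chi V\,da$. We have $\int\chi=a_0$ and $\int\chi'^2/\chi=\pi^2/a_0$. Integration by parts and (A10) give

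$$P_b=C_1Ba_0+2\int\chi'\mu\,da\le C_1Ba_0+2\pi(2P_b/a_0)^{1/2}.$$

Thus $P_b\le C\sqrt B$, and

$$\int_0^{a_0/2}V(a,b)\,da\le C\sqrt B\qquad(-a_0\le b\le a_0).\tag{A11}$$

Take $V_0(a)=V(a,0)$ on $[0,a_0/2]$ and $V_0=0$ elsewhere. This function does not depend on $h$.

*Step 2: analytic continuation in $b$.* Let $b_0=(\log n)/R(h)$. Since $nh\ge Bn^\eta$, we have $b_0\le a_0$ and $A\le a_0/2$. Let $\bar\phi_1$ be $\phi_1$ centred under $f_{a,0}$. For complex $|b|\le b_0$, both $E_{a,0}e^{b\bar\phi_1(X_1)}$ and $E_{a,0}|e^{b\bar\phi_1(X_1)}|$ equal $1+O(h|b|^2)$.

Therefore $f_{a,b}$ is holomorphic in $b$, and its $n$-fold product has total variation at most $e^{Cnhb_0^2}=n^C$. The covariance formula for $\mu'$ then shows that $V$ is holomorphic in $b$, with $|V|\le n^C$. Define

$$I_j(b)=\int_{A/2}^A(a/A)^jV(a,b)\,da.$$

Uniformly in $j\ge0$, we have $|I_j|\le n^C$ on the disc $|b|\le b_0$. By (A10) and (A11), $|I_j|\le C\sqrt B$ on its real diameter.

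We use the two-constants theorem (Ransford 1995, Section 4.3). If a holomorphic function on a half-disc is bounded by $m$ on the diameter and by $m'$ on the arc, it is bounded at $b$ by $m^{1-\omega}m'^{\,\omega}$. Here $\omega\le4|b|/(\pi b_0)$ is the harmonic measure of the arc at $b$. For $|b|\le1/R(h)$ we have $\omega\le C/\log n$, and hence $|I_j(b)|\le C\sqrt B$. Cauchy's estimate gives

$$|I_j^{(j)}(0)|/j!\le C\sqrt B\,R(h)^j.$$

*Step 3: removal of the linear term.* By (A10), $\Delta_x(T,f_{a,a})\le V(a,a)+V(a,-a)$. Expand the right side in the second argument, so that the odd terms cancel, and integrate over $[A/2,A]$:

$$\frac A2\inf_{0\le a\le A}\Delta_x(T,f_{a,a})\le2\int_{A/2}^AV_0+2\sum_{j=2,4,\dots}A^j\frac{I_j^{(j)}(0)}{j!}.$$

Since $AR(h)\le1/2$, the series is at most $C\sqrt B\,A^2R(h)^2$. $\square$

**Proof of Theorem 2.** Part ii) is (A9) for the uniform density, with $h=d_x$ and $A=1/(2R(d_x))$.

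For i), consider the $h\le d_x$ in $\mathcal H$ with $\delta_h>0$, and put $A_h=c_2\delta_h/R(h)$. Since $|f_a^h-1|\le Ca$, a small $c_2$ ensures that $f_a^h\in\mathcal C(x,h,\delta_h)$ for $0\le a\le A_h$. By (6) and (A9),

$$c_*c_2\sqrt B\,\delta_h^2\le4\int_{A_h/2}^{A_h}V_0+Cc_2^2\sqrt B\,\delta_h^2.$$

Choosing also $c_2\le c_*/(2C)$, we obtain

$$\sqrt B\,\delta_h^2\le C(c_*)\int_{A_h/2}^{A_h}V_0.\tag{A12}$$

Group the bandwidths by the interval $(2^{-m-1},2^{-m}]$ that contains $A_h$. Within a group, $\delta_h^2$ is proportional to $h$ up to a factor $4$. The bandwidths are dyadic, so the sum of $\delta_h^2$ over the group is at most a constant times its largest term. By (A12), this sum is at most $C(c_*)B^{-1/2}\int_{2^{-m-2}}^{2^{-m}}V_0$. Summing over $m$ proves i). $\square$

**Proof of Theorem 3.** For $s\in\mathcal S$ and $(\log n)^{-1/2}\le\delta\le1$, let $h=h(s,\delta)=\{\delta^2/(n\log n)\}^{1/(2s+1)}$. Direct calculation gives

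$$h^sR(h)=\delta,\qquad\sqrt B\,\delta R(h)=(\delta^2\log n)^{(s+1)/(2s+1)}\rho(s).\tag{A13}$$

Moreover, $h\le d_x$ for interior $x$, and $nh/(Bn^\eta)\to\infty$ uniformly. Write

$$\pi_s=\{G(s)/\rho(s)\}^{(2s+1)/(s+1)}/\log n,$$

so that $\mathcal I(G)=\sum_s\pi_s$.

i). Put $\delta(s)^2=\max(\pi_s,1/\log n)$. Then $\delta(s)\le1$ and $\sum_s\delta(s)^2\le C_2:=s_2-s_1+2$. Let $h'(s)$ be the largest dyadic number not exceeding $c_3h(s,\delta(s))$. It belongs to $\mathcal H$. For small $c_3$, Taylor's theorem and (A13) give

$$\Sigma(s')\subset\mathcal C\big(x,h'(s),\delta(s)/\sqrt{C_2}\big)\qquad(s\le s'\le s_2).$$

Set $\delta_h=\max\{\delta(s)/\sqrt{C_2}:h'(s)=h\}$, with an empty maximum equal to zero. Then $\sum_h\delta_h^2\le1$, and Theorem 1 with (A13) proves i).

ii) and iii). Lemma 3 applies under either assumption. The terms with $\pi_s<1/\log n$ contribute at most $C$ to $\mathcal I(G)$. For each other $s$, put

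$$\delta(s)^2=\min(\pi_s,1),\qquad h_s=h(s,\delta(s)),\qquad A_s=c_2h_s^s=c_2\delta(s)/R(h_s).$$

The Hölder seminorm of $f_a^h$ of order $s$ is at most $Cah^{-s}$. Hence $f_a^{h_s}\in\Sigma(s)$ for $0\le a\le A_s$ if $c_2$ is small. By (A13), $G(s)\ge\sqrt B\,\delta(s)R(h_s)$. As in (A12), it follows that

$$\sqrt B\,\delta(s)^2\le C\int_{A_s/2}^{A_s}V_0.\tag{A14}$$

If $\pi_s>1$, then (A9) also gives $G(s)\le C\sqrt B\,R(h_s)$, so that $\pi_s\le C$ by (A13). Thus $\pi_s\le C\delta(s)^2$ in all cases, and it remains to bound $\sum_s\delta(s)^2$.

Group the exponents by the dyadic interval $(A/2,A]$ that contains $A_s$. Within a group,

$$\delta(s)^2=h_s^{2s+1}\,n\log n\asymp A^{2+1/s}\,n\log n.$$

Here $A\le n^{-c}$. Therefore $A^{1/s}$ increases by a factor of at least $1+c$ from one point of $\mathcal S$ to the next, and the sum over the group is at most a constant times its largest term. By (A14), this sum is at most $CB^{-1/2}\int_{A/4}^AV_0$. Summing over the groups gives $\mathcal I(G)\le C$. $\square$
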